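# Last-iterate Convergence for Multi-product Firms: Games with Loss-neutral Reference Effects Under Logit Demand

Claude

*Autonomous unpublished manuscript*

Guo, Ying, Lavaei and Shen proved that online projected gradient ascent (OPGA) converges to the stationary Nash equilibrium (SNE) of a logit price competition with loss-neutral reference effects, provided that each firm sells one product. We extend their theorem to firms with arbitrary product lines, keeping loss-neutrality and exact first-order feedback. Suppose that, within each firm, the largest price sensitivity is at most three times the smallest sum of price and reference sensitivities. Then the SNE is unique, and OPGA converges to it from every initial state under uncoordinated step-sizes that are eventually small and not summable. The rate is linear for small constant step-sizes. The constant three is best possible, since every larger value admits a duopoly with at least three SNEs. To cover all sensitivities, we propose a normalized variant that coincides with OPGA for single-product firms. Under common step-sizes of the same kind and a wide enough price range, it converges to an SNE in every multi-product logit market. With a small constant step-size, its dynamic regret is bounded and its rate is linear for almost all product values. Finally, for single-product firms, we replace the logit model by independent taste shocks with smooth, positive, log-concave densities.

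*Key words*: last-iterate convergence, multi-product price competition, reference effect, multinomial logit model

## 1. Introduction

Consumers judge a price partly by the prices they remember. A firm's decision therefore shifts its future demand and that of its rivals. It is natural to ask whether such a market settles when each firm simply follows the gradient of its own revenue.

Guo et al. (2025) answer this question for the multinomial logit (MNL) model. With loss-neutral consumers, they show that OPGA with diminishing step-sizes converges to the unique SNE, with squared error $\widetilde{\mathcal O}(1/t^2)$ under a suitable schedule. To our knowledge, this is the strongest published guarantee for the model. It assumes that every firm sets a single price.

Most firms sell several products, and this changes the game. Revenue is no longer quasi-concave in the firm's own prices (Hanson and Martin 1996), and the game is not supermodular (Sándor 2004). As we show, the SNE need not even be unique. In this article, we study *gradient-based pricing by multi-product firms with product-specific price and reference sensitivities*.

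### 1.1. Contributions

All results assume loss-neutral reference effects and exact gradients. The key quantity is the *spread* $\chi$: the largest ratio, within a firm, of one product's price sensitivity to any product's combined price and reference sensitivity. Single-product markets have $\chi\le1$.

1. *Bounded Spread.* If $\chi\le3$, unmodified OPGA converges globally to the unique SNE under small, non-summable step-sizes, which may differ across products. The error decays exponentially in the accumulated step-size (Theorem 1). There is no restriction on the number of firms, the number of products, or market shares. The constant 3 cannot be raised (Proposition 2).

2. *Arbitrary Spread.* For every $\chi$, a normalized variant converges to some SNE, given small, non-summable common step-sizes and a wide enough price range (Theorem 2).

3. *Convergence Analysis.* The multi-product dynamics do not preserve order. We bound them from below by an auxiliary market in which one function per firm is replaced by its tangent line. This approximation loses nothing at the threshold $\chi=3$. Our convergence criterion also applies to a class of non-logit demands with single-product firms (Theorem 3).

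4. *Managerial Insights.* Owning several products does not by itself make the outcome of gradient pricing depend on initial prices. Such dependence requires some firm to sell products with very different sensitivities.

### 1.2. Organization

Section 2 reviews related work, Section 3 sets up the model, and Section 4 describes the SNEs. Sections 5 and 6 treat bounded and arbitrary spread. Section 7 goes beyond logit demand, and Section 8 concludes. All proofs are in the appendices.

## 2. Related Literature

### 2.1. Price Competition with Reference Effects

Golrezaei et al. (2020) analyze mirror descent in a duopoly with linear demand, including constant step-sizes. Guo et al. (2023) treat the logit duopoly. Guo et al. (2025), whose model and algorithm we adopt, treat the logit oligopoly and also loss-averse consumers. Without reference effects, Light and Wang (2026) study learning from price experiments. In all four papers, each firm controls one price.

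### 2.2. Multi-product Price Competition

The static game without reference effects is well studied. Sándor (2004) proves uniqueness of equilibrium for the simple logit model. Gallego and Wang (2014) allow product-specific sensitivities and show that firms equalize adjusted markups. Nocke and Schutz (2018) reduce the equilibrium problem to one equation in an aggregator and give sufficient conditions for uniqueness. Proposition 1 adapts these two reductions to SNEs. Our normalized algorithm is a damped relative of the markup iteration of Morrow and Skerlos (2011).

### 2.3. General Convergence Results for Games

Nested boxes are a classical tool for asynchronous iterations (Bertsekas and Tsitsiklis 1989) and for supermodular games (Milgrom and Roberts 1990). Our task is to construct them in a game that is not supermodular. Nocke and Schutz (2025) give an ordinal potential for static multi-product pricing, but here that potential moves with the reference prices. Our Lyapunov function instead follows the constructions for aggregative games of Dubey et al. (2006). The demand property used in Section 7 is known from Quint (2014); see also Caplin and Nalebuff (1991).

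## 3. Problem Formulation

### 3.1. MNL Demand Model with Reference Effects

Firm $i\in N=\{1,\dots,n\}$ sells a nonempty set of products $K_i$. These sets partition the finite set $K$, and $i(k)$ denotes the owner of product $k$. At prices $\mathbf p$ and reference prices $\mathbf r$, utilities, market shares and revenues are

$$u_k=a_k-b_kp_k+c_k(r_k-p_k),\qquad d_k=\frac{e^{u_k}}{H},\qquad \Pi_i(\mathbf p,\mathbf r)=\sum_{k\in K_i}p_kd_k,$$

where $H=1+\sum_{l\in K}e^{u_l}$, $b_k>0$ and $c_k\ge0$. Reference prices evolve by

$$\mathbf r^{t+1}=\alpha\mathbf r^t+(1-\alpha)\mathbf p^t,\qquad \alpha\in[0,1).\tag{1}$$

Prices and reference prices lie in $\mathcal P=\prod_k[\underline p_k,\overline p_k]$, with $\underline p_k>0$. We write

$$\beta_k=b_k+c_k,\qquad y_k=1/\beta_k,\qquad m_k=p_k-y_k,$$

and call $m_k$ the *adjusted markup*. Note that $b_ky_k\le1$. Throughout, $\|\cdot\|$ is the maximum norm.

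**Definition 1 (Spread).** The spread of the market is
$$\chi=\max_{i\in N}\frac{\max_{k\in K_i}b_k}{\min_{k\in K_i}(b_k+c_k)}.$$

Only products of the same firm are compared. In particular, $\chi\le1$ if each firm's products share one price sensitivity.

### 3.2. Equilibrium and Market Stability

**Definition 2 (Stationary Nash equilibrium).** A positive vector $\mathbf p$ is an SNE if, at reference prices $\mathbf r=\mathbf p$, no firm can increase its revenue by choosing other positive prices for its products.

As in Guo et al. (2025), we assume that $\mathcal P$ contains every SNE. The dynamic regret of firm $i$ is

$$\text{D-Regret}_i(T)=\sum_{t=1}^T\Big[\max_{\mathbf p_i}\Pi_i\big((\mathbf p_i,\mathbf p^t_{-i}),\mathbf r^t\big)-\Pi_i(\mathbf p^t,\mathbf r^t)\Big],$$

where $\mathbf p_i$ ranges over the firm's feasible price vectors.

### 3.3. First-order Feedback

For each $k\in K_i$, firm $i$ observes

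$$D_k(\mathbf p,\mathbf r)=\frac{\partial\log\Pi_i}{\partial p_k}=\frac{\beta_kd_k}{\Pi_i}\,(\Pi_i-m_k).\tag{2}$$

This can be computed from the firm's own prices, shares and sensitivities. For a single-product firm it equals $1/p_k+\beta_k(d_k-1)$, the feedback used by Guo et al. (2025).

## 4. Properties of SNE

Let $v_k(x)=\exp(a_k-b_k(x+y_k))$, which is the value of $e^{u_k}$ when $m_k=x$ and $r_k=p_k$. Define

$$V_i(x)=\sum_{k\in K_i}v_k(x),\qquad W_i(x)=\sum_{k\in K_i}y_kv_k(x),\qquad \Psi_i(x)=V_i(x)+\frac{W_i(x)}{x}.$$

The function $\Psi_i$ is a bijection of $(0,\infty)$ with negative derivative. Let $X_i$ be its inverse, and set

$$F(h)=1+\sum_{i\in N}V_i(X_i(h))-h,\qquad h>0.$$

**Proposition 1 (Existence and Structure of SNE).** *The SNEs are exactly the vectors $p_k=y_k+X_{i(k)}(h)$ with $F(h)=0$. There is at least one, and there are finitely many.*

Let $h^\star$ be the smallest zero of $F$, and put $x_i^\star=X_i(h^\star)$. The corresponding SNE $\mathbf p^\star$ is the highest in every coordinate.

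**Proposition 2 (Uniqueness of SNE).**

- *If $\chi\le3$, the SNE is unique.*
- *For every $\chi_0>3$, there is a duopoly with two products per firm, positive reference sensitivities and spread $\chi_0$ that has at least three SNEs.*

Both propositions are proved in Appendix A.

## 5. Bounded Spread: Online Projected Gradient Ascent

**Algorithm 1 (OPGA).** Start from any $\mathbf p^0,\mathbf r^0\in\mathcal P$. In period $t$, the owner of each product $k$ sets

$$p_k^{t+1}=\mathrm{Proj}_{[\underline p_k,\overline p_k]}\big(p_k^t+\eta_k^tD_k(\mathbf p^t,\mathbf r^t)\big),$$

and the market applies (1). The step-sizes $\eta_k^t\ge0$ may depend on the history.

By (2), each adjusted markup moves toward the firm's current revenue. For $k\in K_i$, the derivative of $\Pi_i(\mathbf p,\mathbf p)$ in $p_k$ is $d_k[1-b_k(p_k-\Pi_i)]$. It is negative when $p_k$ is high, so an overpriced product pulls down the other prices of its firm. This effect has no single-product counterpart, and it is the main obstacle in the analysis.

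### 5.1. Convergence Results for OPGA

We measure time in *rounds*. Given a period $t_0$, let $t_{j+1}$ be the first $t>t_j$ such that $\sum_{s=t_j}^{t-1}\eta_k^s\ge1$ for every $k$. Let $R(t)=\max\{j:t_j\le t\}$. If step-sizes are at most one, then $\min_k\eta_k^s$ sums to less than 2 over a round and to less than 1 over an unfinished round. Hence

$$R(t)\ge\frac12\Big(\sum_{s=t_0}^{t-1}\min_k\eta_k^s-1\Big).\tag{3}$$

**Theorem 1 (Global Convergence and Rate of OPGA).** *Suppose $\chi\le3$. There are constants $\eta_0\in(0,1]$ and $C,\lambda>0$, depending only on $(a_k,b_k,c_k)_{k\in K}$, the product lines and $\mathcal P$, with the following property. For every $\alpha\in[0,1)$ and every initial state, if $\eta_k^t\le\eta_0(1-\alpha)$ for all $k$ and all $t\ge t_0$, then*

$$\|\mathbf p^t-\mathbf p^\star\|+\|\mathbf r^t-\mathbf p^\star\|\le C\exp(-\lambda R(t)),\qquad t\ge t_0.\tag{4}$$

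**Corollary 1 (Rates and Dynamic Regret).** *Under the assumptions of Theorem 1:*

- *If $\sum_t\eta_k^t=\infty$ for every $k$, prices and reference prices converge to $\mathbf p^\star$, and dynamic regret is sublinear.*
- *If $\eta_k^t=C_\eta\log(t+1)/(t+1)$ with any $C_\eta>0$, the squared error is $\mathcal O(\exp(-\lambda C_\eta\log^2t/2))$, and dynamic regret is bounded.*
- *If the step-sizes are positive constants, convergence is linear, and dynamic regret is bounded.*

For single-product firms, the first statement recovers Theorem 1 of Guo et al. (2025). The second replaces their $\widetilde{\mathcal O}(1/t^2)$ by a rate faster than every power of $t$, although their constants are explicit and ours are not.

Every SNE is a fixed point of Algorithm 1. By Proposition 2, Theorem 1 therefore fails if 3 is replaced by any larger number.

The proof, in Appendices B and C, has three stages. First, in any market, a shrinking ceiling forces prices to lie almost below $\mathbf p^\star$. Second, this ceiling limits the damage that an overpriced product can do. The worst case is described by replacing $W_i$ with its tangent at $x_i^\star$, and for $\chi\le3$ this yields a floor that rises to $\mathbf p^\star$. Third, the linearized dynamics at $\mathbf p^\star$ preserve order and contract, which gives the rate.

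**Remark 1.** If deviations are restricted to $\mathcal P$, every stationary equilibrium is still a fixed point of Algorithm 1. Thus, for $\chi\le3$, the restriction creates no additional equilibria.

## 6. Arbitrary Spread: Normalized Online Projected Gradient Ascent

When $\chi>3$, the appropriate goal is convergence to some SNE. We achieve it with a rescaling that uses only the firm's own data.

**Algorithm 2 (N-OPGA).** Given a common sequence $\{\eta^t\}$, run Algorithm 1 with

$$\eta_k^t=\eta^t\cdot\frac{\sum_{l\in K_{i(k)}}\beta_ld_l(\mathbf p^t,\mathbf r^t)}{\beta_kd_k(\mathbf p^t,\mathbf r^t)}.$$

For a single-product firm, the fraction equals one.

### 6.1. Convergence Results for N-OPGA

**Theorem 2 (Global Convergence of N-OPGA).** *Let the spread be arbitrary, and suppose that $\underline p_k\le y_k$ and $\overline p_k>p_k^\star$ for all $k$. There is $\eta_0>0$, independent of $\alpha$ and the initial state, such that the following hold whenever $\sum_t\eta^t=\infty$ and $\eta^t\le\eta_0(1-\alpha)$ for all large $t$.*

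- *Prices and reference prices converge to a common limit, which is an SNE, and dynamic regret is sublinear.*
- *If $\eta^t$ is constant, dynamic regret is bounded.*
- *If $\eta^t$ is constant and all zeros of $F$ are simple, convergence is linear, with constants that may depend on the trajectory. For any fixed sensitivities and product lines, all zeros are simple for Lebesgue-almost every $(a_k)_{k\in K}$.*

The normalization makes a firm's adjusted markups approach one another. The remaining dynamics have one variable per firm and admit a Lyapunov function. Appendix D gives the details.

## 7. Extension: Beyond Logit Demand

Let each firm sell one product. A consumer chooses the option $j\in\{0,1,\dots,n\}$ that maximizes $u_j+\varepsilon_j$, where $u_0=0$ is the outside option. Firms run Algorithm 1 with an oracle for $D_i=\partial\log\Pi_i/\partial p_i$.

**Theorem 3 (Convergence with Log-concave Shocks).** *Suppose that each firm sells one product and that $\varepsilon_0,\dots,\varepsilon_n$ are independent. Suppose that their densities are positive, log-concave and continuously differentiable, with bounded derivatives. Then there is a unique SNE $\mathbf p^\star$. If $\mathbf p^\star\in\mathcal P$, the bound (4) holds under the step-size condition of Theorem 1, with constants that also depend on the densities.*

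This covers normal, logistic and Gumbel shocks, with different families and scales across products. The proof is in Appendix E.

## 8. Conclusion

The last-iterate convergence of OPGA extends to multi-product logit competition up to spread 3, the largest bound that guarantees a unique SNE. For larger spreads, a normalization by each firm secures convergence to some SNE. We have not determined whether unnormalized OPGA always converges when $\chi>3$. Multi-product competition with loss-averse consumers or noisy feedback also remains open.

## References

Bertsekas DP, Tsitsiklis JN (1989) *Parallel and Distributed Computation: Numerical Methods* (Prentice Hall).

Caplin A, Nalebuff B (1991) Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica* 59(1):25–59.

Dubey P, Haimanko O, Zapechelnyuk A (2006) Strategic complements and substitutes, and potential games. *Games and Economic Behavior* 54(1):77–94.

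Gallego G, Wang R (2014) Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. *Operations Research* 62(2):450–461.

Golrezaei N, Jaillet P, Liang JCN (2020) No-regret learning in price competitions under consumer reference effects. *Advances in Neural Information Processing Systems* 33.

Guo MA, Ying D, Lavaei J, Shen ZJM (2023) No-regret learning in dynamic competition with reference effects under logit demand. *Advances in Neural Information Processing Systems* 36.

Guo MA, Ying D, Lavaei J, Shen ZJM (2025) Last-iterate convergence in no-regret learning: Games with reference effects under logit demand. *Management Science*, doi:10.1287/mnsc.2023.03464.

Hanson W, Martin K (1996) Optimizing multinomial logit profit functions. *Management Science* 42(7):992–1003.

Light B, Wang W (2026) Conjectural variations in competitive dynamic pricing: A learning foundation via experimentation design and feedback structure. arXiv:2602.12888.

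Milgrom P, Roberts J (1990) Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* 58(6):1255–1277.

Morrow WR, Skerlos SJ (2011) Fixed-point approaches to computing Bertrand-Nash equilibrium prices under mixed-logit demand. *Operations Research* 59(2):328–345.

Nocke V, Schutz N (2018) Multiproduct-firm oligopoly: An aggregative games approach. *Econometrica* 86(2):523–557.

Nocke V, Schutz N (2025) Oligopoly, complementarities, and transformed potentials. CRC TR 224 Discussion Paper 644.

Quint D (2014) Imperfect competition with complements and substitutes. *Journal of Economic Theory* 152:266–290.

Sándor Z (2004) On price equilibrium with multi-product firms. Econometric Institute Report EI 2004-50, Erasmus University Rotterdam.

## Appendix A. Proofs of Propositions

Let $H_{-i}=1+\sum_{k\notin K_i}e^{u_k}$. For every real $x$,

$$H\cdot(\Pi_i-x)=\sum_{k\in K_i}(p_k-x)e^{u_k}-xH_{-i}.\tag{A.1}$$

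### A.1. Proof of Proposition 1

**Lemma A.1.** *Let $\zeta_k=\beta_k(m_k-\Pi_i(\mathbf p,\mathbf r))$. The gain of firm $i$ from any deviation is at most $\sum_{k\in K_i}y_ke^{u_k}(e^{\zeta_k}-1-\zeta_k)$. On $\mathcal P^2$, this is at most a constant times $\max_{k\in K_i}(m_k-\Pi_i)^2$.*

*Proof.* Take $x=\Pi_i(\mathbf p,\mathbf r)$. By (A.1), $xH_{-i}=\sum_{k\in K_i}y_k(1+\zeta_k)e^{u_k}$. Mark quantities after the deviation by primes. The function $(p_k'-x)e^{u_k'}$ is maximized at $p_k'=x+y_k$, where it equals $y_ke^{u_k+\zeta_k}$. Apply (A.1) after the deviation and use $H'\ge1$. The last claim holds because $u_k$ and $\zeta_k$ are bounded on $\mathcal P^2$. □

By (2) and Lemma A.1, $\mathbf p$ is an SNE if and only if $m_k=\Pi_{i(k)}(\mathbf p,\mathbf p)$ for all $k$. In particular, the products of firm $i$ then share a positive adjusted markup $x_i$. At any vector with such common markups and $\mathbf r=\mathbf p$, (A.1) gives

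$$H\cdot(\Pi_i-x_i)=x_i\big(\Psi_i(x_i)-H\big),\qquad H=1+\sum_jV_j(x_j).\tag{A.2}$$

So the vector is an SNE exactly when $x_i=X_i(H)$ for all $i$, which gives the stated description.

The function $F$ is real-analytic and is positive on $(0,1]$. It is negative for large $h$, since $V_i(X_i(h))\le V_i(0)$. Its zero set is therefore finite and nonempty. □

### A.2. The Tangent Market

For $0<x\le x_i^\star$, let $\widehat W_i$ be the tangent to $W_i$ at $x_i^\star$:

$$\widehat W_i(x)=\sum_{k\in K_i}y_kv_k(x_i^\star)\big(1+b_k(x_i^\star-x)\big).$$

Then $\widehat\Psi_i(x)=V_i(x)+\widehat W_i(x)/x$ is a decreasing bijection from $(0,x_i^\star]$ onto $[h^\star,\infty)$. Let $\widehat X_i$ be its inverse, and set $\widehat F(h)=1+\sum_iV_i(\widehat X_i(h))-h$.

Convexity gives $\widehat W_i\le W_i$. Hence $\widehat X_i\le X_i$ and $\widehat F\ge F$. By tangency, $\widehat F(h^\star)=0$ and $\widehat F'(h^\star)=F'(h^\star)$.

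**Lemma A.2.** *If $\chi\le3$, then $\widehat F<0$ on $(h^\star,\infty)$, and $F'(h^\star)<0$.*

*Proof.* It suffices to show that $\widehat F'(h)<0$ whenever $h\ge h^\star$ and $\widehat F(h)\le0$. Indeed, $\widehat F$ is then negative just to the right of $h^\star$ and cannot have a first later zero.

Fix such an $h$, and evaluate the functions of firm $i$ at $x=\widehat X_i(h)$. Put

$$s_i=\frac{V_i}{h},\qquad o_i=\frac{s_i}{1-s_i}=\frac{xV_i}{\widehat W_i},\qquad T_i=\frac{V_i'}{\widehat\Psi_i'}\in(0,1).$$

Then $\sum_is_i\le1-1/h<1$ and $\widehat F'(h)=\sum_iT_i-1$. Moreover,

$$\frac{T_i}{1-T_i}=\frac{-V_i'x^2}{\widehat W_i-x\widehat W_i'}=\frac{o_i^2\,(-V_i'/V_i)(\widehat W_i/V_i)}{1+o_i(-\widehat W_i'/V_i)}.\tag{A.3}$$

*Step 1: one firm.* Drop the index $i$. Let $\mathbb E$ average over the firm's products with weights $v_k(x)/V(x)$. Put $q_k=b_k(x^\star-x)\ge0$ and $\hat y_k=y_k(1+q_k)e^{-q_k}\le y_k$. Then

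$$-V'/V=\mathbb E[b],\qquad \widehat W/V=\mathbb E[\hat y],\qquad -\widehat W'/V=\mathbb E[bye^{-q}]=:\theta.$$

Let $\gamma=\mathbb E[b\hat y]\in[0,1]$, and let $\underline\beta$ be the firm's smallest $\beta_k$. Since $\chi\le3$, both $b_k/(3\underline\beta)$ and $\underline\beta\hat y_k$ lie in $[0,1]$. Their sum is thus at most one plus their product. Averaging and applying the AM–GM inequality gives

$$\mathbb E[b]\,\mathbb E[\hat y]\le\frac34\Big(1+\frac\gamma3\Big)^2=\frac{(3+\gamma)^2}{12}.$$

Also, $b_ky_k\le1$ and $(1+q)^2e^{-q}\le4/e<3$ for $q\ge0$. Therefore $\gamma^2\le\mathbb E[(b\hat y)^2]\le3\theta$. Substituting both bounds into (A.3),

$$\frac{T}{1-T}\le\frac{o^2(3+\gamma)^2}{4(3+\gamma^2o)}.$$

The derivative of the right side in $\gamma$ has the sign of $1-\gamma o$. For $o\le1$, take $\gamma=1$ to obtain the bound $4o^2/(3+o)$. For $o>1$, take $\gamma=1/o$ to obtain $o(3o+1)/4$, which is the reciprocal of the first bound evaluated at $1/o$. In terms of $s$, these bounds read

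$$T\le\begin{cases}\phi(s),&s\le1/2,\\1-\phi(1-s),&s>1/2,\end{cases}\qquad\text{where }\phi(s)=\frac{4s^2}{3-5s+6s^2}.$$

*Step 2: summing over firms.* The ratio $\phi(s)/s=4/(3/s-5+6s)$ increases on $(0,1/2]$ and equals 1 at $1/2$. If all $s_i\le1/2$, then $\sum_iT_i\le\sum_is_i<1$. Otherwise, say $s_1>1/2$. Since $\sum_{j\ne1}s_j<1-s_1<1/2$,

$$\sum_{j\ne1}T_j\le\frac{\phi(1-s_1)}{1-s_1}\sum_{j\ne1}s_j<\phi(1-s_1)\le1-T_1.$$

In both cases, $\widehat F'(h)<0$. □

### A.3. Proof of Proposition 2

If $\chi\le3$, then $F\le\widehat F<0$ on $(h^\star,\infty)$, so $h^\star$ is the only zero of $F$.

Now fix $\chi_0>3$ and a small $\epsilon>0$. Choose the pairs $(b_k,\beta_k)$ and target shares as follows.

| Firm | First product | Second product | Share $s_i$ |
|---|---|---|---|
| 1 | $(\epsilon^2,\,1)$ | $(\chi_0,\,\epsilon^{-2})$ | $1-\epsilon-\epsilon^2$ |
| 2 | $(1-\epsilon,\,1)$ | $(\chi_0,\,\chi_0+\epsilon)$ | $\epsilon$ |

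All $c_k$ are positive, and the spread is $\chi_0$. Let $\mathbb E_i$ be the uniform average over $K_i$. Put $h=\epsilon^{-2}$, $o_i=s_i/(1-s_i)$ and $x_i=o_i\mathbb E_i[y]$. Choose $a_k$ so that $v_k(x_i)=hs_i/2$ for $k\in K_i$. Then $\Psi_i(x_i)=h$ and $F(h)=0$.

The computation (A.3), with $W_i$ in place of $\widehat W_i$, gives $F'(h)=T_1+T_2-1$, where

$$\frac{T_i}{1-T_i}=\frac{o_i^2\,\mathbb E_i[b]\,\mathbb E_i[y]}{1+o_i\mathbb E_i[by]}.$$

As $\epsilon\to0$, we have $o_1o_2\to1$ and $o_i\mathbb E_i[by]\to0$ for both firms. Consequently,

$$\frac{T_1T_2}{(1-T_1)(1-T_2)}\to\frac{\chi_0}{4}\cdot\frac{(1+\chi_0)^2}{4\chi_0}=\frac{(1+\chi_0)^2}{16}>1.$$

For small $\epsilon$, this gives $T_1+T_2>1$, that is, $F'(h)>0$. Since $F(1)>0$ and $F$ is eventually negative, $F$ has another zero on each side of $h$. □

## Appendix B. A Convergence Criterion

In this appendix, $D$ is any continuously differentiable map on a neighborhood of $\mathcal P^2$, and $\bar D(\mathbf p)=D(\mathbf p,\mathbf p)$. We fix $\mathbf p^\star\in\mathcal P$ with $\bar D(\mathbf p^\star)=0$.

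A box $B=\prod_k[B_k^-,B_k^+]$ containing $\mathbf p^\star$ is *inward* if, for all $\mathbf p\in B\cap\mathcal P$ and all $k$,

$$p_k=B_k^+\Rightarrow\bar D_k(\mathbf p)<0,\qquad p_k=B_k^-\Rightarrow\bar D_k(\mathbf p)>0.$$

A *funnel to $B$* is a decreasing family of inward boxes $B(s)$, $s\in[0,1]$, with continuous endpoints, such that $B(0)\supseteq\mathcal P$ and $B(1)=B$.

**Proposition B.1.** *The conclusion of Theorem 1 holds, with constants depending only on $D$ and $\mathcal P$, under the following two conditions.*

*(i) Every neighborhood of $\mathbf p^\star$ contains a box to which there is a funnel.*

*(ii) The Jacobian $J$ of $\bar D$ at $\mathbf p^\star$ has nonnegative off-diagonal entries, and $J\xi<0$ for some vector $\xi>0$.*

Choose $L\ge1$ to bound $\|D\|$, the diameter of $\mathcal P$, the Lipschitz constant of $\bar D$, and the Lipschitz constant of $D$ in $\mathbf r$. Let $\ell^t=\|\mathbf p^t-\mathbf r^t\|$. By (1),

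$$\ell^{t+1}\le\alpha\ell^t+\|\mathbf p^{t+1}-\mathbf p^t\|.\tag{B.1}$$

Suppose that step-sizes from $t_0$ on are at most $\eta_0(1-\alpha)$, with $\eta_0\le1$. Each round then lasts at least $1/(1-\alpha)$ periods. Hence, if $\|D(\mathbf p^t,\mathbf r^t)\|\le M$ for all $t\ge t_j$, we obtain

$$\ell^t\le\exp(-j')\,\ell^{t_j}+\eta_0M,\qquad t\ge t_{j+j'}.\tag{B.2}$$

Say that a pair of boxes $B\supseteq\widetilde B\ni\mathbf p^\star$ has *margin* $g>0$ if, for all $\mathbf p\in B\cap\mathcal P$ and all $k$,

$$p_k\ge\widetilde B_k^+\Rightarrow\bar D_k(\mathbf p)\le-g,\qquad p_k\le\widetilde B_k^-\Rightarrow\bar D_k(\mathbf p)\ge g.$$

**Lemma B.1.** *Let $(B,\widetilde B)$ have margin $g$, and let $w$ be the diameter of $B\cap\mathcal P$. Suppose that $\mathbf p^{t_j}\in B$, and that $\eta_k^t\le1/L$ and $L\ell^t\le g/2$ for all $k$ and all $t\ge t_j$. Then $\mathbf p^t\in\widetilde B$ whenever $R(t)\ge j+2w/g$.*

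*Proof.* We claim that if $t\ge t_j$ and $\mathbf p^t\in B$, then

$$p_k^{t+1}\le\max\{\widetilde B_k^+,\;p_k^t-g\eta_k^t/2\}.\tag{B.3}$$

This is trivial if $\widetilde B_k^+>\overline p_k$. Otherwise it suffices to bound the unprojected update, because projection can raise a price only to $\underline p_k\le p_k^\star\le\widetilde B_k^+$.

If $p_k^t\ge\widetilde B_k^+$, then $D_k(\mathbf p^t,\mathbf r^t)\le-g/2$, which gives (B.3). If $p_k^t<\widetilde B_k^+$, compare $\mathbf p^t$ with the point of $B\cap\mathcal P$ obtained by raising coordinate $k$ to $\widetilde B_k^+$. This yields $D_k(\mathbf p^t,\mathbf r^t)\le L(\widetilde B_k^+-p_k^t)$, and (B.3) follows from $\eta_k^tL\le1$.

The symmetric lower bound holds in the same way. By induction, the path stays in $B$ and

$$p_k^t\le\max\Big\{\widetilde B_k^+,\;p_k^{t_j}-\frac g2\sum_{s=t_j}^{t-1}\eta_k^s\Big\}.$$

Since $p_k^{t_j}-w\le p_k^\star\le\widetilde B_k^+$, this bound and its lower counterpart prove the lemma. □

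**Lemma B.2.** *If there is a funnel to $B$, there are $\eta_1>0$ and $R_1$, independent of $\alpha$, with the following property. If $\eta_k^t\le\eta_1(1-\alpha)$ for all $k$ and all $t\ge t_0$, then $\mathbf p^t\in B$ whenever $R(t)\ge R_1$.*

*Proof.* There is $g>0$ such that, for all $s$, $k$ and $\mathbf p\in B(s)\cap\mathcal P$,

$$p_k\ge B_k^+(s)-g\Rightarrow\bar D_k(\mathbf p)\le-g,\qquad p_k\le B_k^-(s)+g\Rightarrow\bar D_k(\mathbf p)\ge g.$$

Otherwise, a convergent sequence of violations with $g\to0$ would contradict inwardness.

Partition $[0,1]$ so that consecutive boxes have endpoints within $g$ of each other. Each consecutive pair then has margin $g$. By (B.2) with $M=L$, we have $\ell^t\le L\exp(-R(t))+\eta_1L$. For small $\eta_1$, it follows that $L\ell^t\le g/2$ after a fixed number of rounds. Now apply Lemma B.1 to the finitely many pairs in turn. □

*Proof of Proposition B.1.* Scale $\xi$ so that $\|\xi\|=1$, and let $Q(\rho)=\{\mathbf p:|p_k-p_k^\star|\le\rho\xi_k\ \text{for all }k\}$. Choose $\kappa>0$ and $\vartheta\in(0,1)$ such that $(J\xi)_k\le-4\kappa$ and $(1-\vartheta)|J_{kk}|\le\kappa$ for all $k$.

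If $\mathbf p\in Q(\rho)$ and $p_k-p_k^\star\ge\vartheta\rho\xi_k$, condition (ii) gives

$$\big(J(\mathbf p-\mathbf p^\star)\big)_k\le\rho(J\xi)_k+(1-\vartheta)\rho|J_{kk}|\le-3\kappa\rho.$$

The lower side is symmetric. For $\rho$ at most some $\rho_0>0$, the Taylor remainder of $\bar D$ on $Q(\rho)\cap\mathcal P$ is at most $\kappa\rho$. So $(Q(\rho),Q(\vartheta\rho))$ has margin $2\kappa\rho$ for every $\rho\le\rho_0$.

Let $\mathsf A(\rho,j)$ be the statement that $\mathbf p^t\in Q(\rho)$ and $L\ell^t\le\kappa\rho$ whenever $R(t)\ge j$. By (i), Lemma B.2 and (B.2), $\mathsf A(\rho_0,j_0)$ holds for a fixed $j_0$ if $\eta_0$ is small.

Assume $\mathsf A(\rho,j)$ with $\rho\le\rho_0$. Then $\|D(\mathbf p^t,\mathbf r^t)\|\le(L+\kappa)\rho$ for $t\ge t_j$. Take $\eta_0\le1/L$ with $\eta_0L(L+\kappa)\le\vartheta\kappa/2$, and fix an integer $j'\ge\max\{2/\kappa,\log(2/\vartheta)\}$. For $t\ge t_{j+j'}$, Lemma B.1 gives $\mathbf p^t\in Q(\vartheta\rho)$, and (B.2) gives $L\ell^t\le\kappa\vartheta\rho$. Thus $\mathsf A(\vartheta\rho,j+j')$ holds.

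By induction, the error bound shrinks by the factor $\vartheta$ every $j'$ rounds. During the first $j_0$ rounds, the error is at most $2L$. This proves (4). □

## Appendix C. Proofs of Theorem 1 and Corollary 1

We verify the two conditions of Proposition B.1. Throughout the verification, $\mathbf r=\mathbf p$, so $\bar D_k$ has the sign of $\Pi_{i(k)}-m_k$. For $\mu,M\in\mathbb R^N$, let

$$B[\mu,M]=\{\mathbf p:\mu_{i(k)}\le m_k\le M_{i(k)}\text{ for all }k\}.$$

**Step 1: the ceiling, for any spread.** Let $0<h<h^\star$ and $M_i=X_i(h)$, so that $F(h)>0$. Suppose $m_k\le M_{i(k)}$ for all $k$.

Since $b_ky_k\le1$, the function $m\mapsto(m+y_k-M_i)v_k(m)$ is nondecreasing on $m\le M_i$. The sum in (A.1), taken at $x=M_i$, is therefore at most $W_i(M_i)$. In addition,

$$H_{-i}\ge1+\sum_{j\ne i}V_j(M_j)=F(h)+\frac{W_i(M_i)}{M_i}.$$

Hence

$$H\cdot(\Pi_i-M_i)\le-M_iF(h)<0.\tag{C.1}$$

Let $\mu^0$ have all coordinates equal to $-\max_ky_k$. The lower faces of $B[\mu^0,X(h)]$ do not meet $\mathcal P$, so this box is inward. As $h\to0$, each $X_i(h)\to\infty$. There is therefore a funnel to $B[\mu^0,X(h_1)]$ for every $h_1\in(0,h^\star)$.

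**Step 2: the floor, for $\chi\le3$.** Let $h>h^\star$ and $\mu_i=\widehat X_i(h)$. Suppose $\mathbf p\in B[\mu,x^\star]$. For $k\in K_i$, use $b_ky_k\le1$ and $e^q\ge1+q$ to get

$$\begin{aligned}(m_k+y_k-\mu_i)v_k(m_k)&\ge y_k\big(1+b_k(m_k-\mu_i)\big)\,v_k(x_i^\star)\big(1+b_k(x_i^\star-m_k)\big)\\&\ge y_kv_k(x_i^\star)\big(1+b_k(x_i^\star-\mu_i)\big).\end{aligned}$$

The sum in (A.1), taken at $x=\mu_i$, is thus at least $\widehat W_i(\mu_i)$. Also,

$$H_{-i}\le1+\sum_{j\ne i}V_j(\mu_j)=\widehat F(h)+\frac{\widehat W_i(\mu_i)}{\mu_i}.$$

By Lemma A.2,

$$H\cdot(\Pi_i-\mu_i)\ge-\mu_i\widehat F(h)>0.\tag{C.2}$$

**Step 3: condition (i).** Fix $h_2>h^\star$. Let $\Gamma$ be the path that runs linearly from $\mu^0$ to $0$ and then follows $\widehat X(h)$ as $h$ decreases from $\infty$ to $h_2$. It is continuous, compact and coordinatewise nondecreasing.

For all $\mu\in\Gamma$, $\mathbf p\in B[\mu,x^\star]\cap\mathcal P$ and $i\in N$, we have $\Pi_i>\mu_i$. This follows from $\Pi_i>0$ on the first part of the path, and from (C.2) on the second. By compactness of $\Gamma\times\mathcal P$, the strict inequality persists when $x^\star$ is replaced by $X(h_1)$, for all $h_1<h^\star$ close enough to $h^\star$.

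Together with (C.1), this shows that $B[\mu,X(h_1)]$ is inward for every $\mu\in\Gamma$. Appending these boxes to the funnel of Step 1 gives a funnel to $B[\widehat X(h_2),X(h_1)]$. Choosing first $h_2$ and then $h_1$ near $h^\star$ places this box in any prescribed neighborhood of $\mathbf p^\star$.

**Step 4: condition (ii).** By (2), $J$ is a positive diagonal matrix times the Jacobian $J_0$ of the map $\mathbf p\mapsto(\Pi_{i(k)}(\mathbf p,\mathbf p)-m_k)_k$. At $\mathbf p^\star$,

$$\frac{\partial\Pi_i(\mathbf p,\mathbf p)}{\partial p_l}=\begin{cases}d_l(1-b_ly_l),&l\in K_i,\\ b_ld_lx_i^\star,&l\notin K_i.\end{cases}$$

So the off-diagonal entries of $J_0$ are nonnegative.

Along the curve $m_k=X_{i(k)}(h)$, we have $H=h+F(h)$, and (A.2) gives $\Pi_i-m_k=-X_i(h)F(h)/(h+F(h))$ for $k\in K_i$. Put $\xi_k=-X_{i(k)}'(h^\star)>0$. Differentiating at $h^\star$ and using Lemma A.2,

$$(J_0\xi)_k=x_{i(k)}^\star F'(h^\star)/h^\star<0.$$

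This proves Theorem 1. □

*Proof of Corollary 1.* If every step-size sequence has an infinite sum, then $R(t)\to\infty$. Under the logarithmic schedule, (3) gives $R(t)\ge(C_\eta/4)\log^2t-\mathcal O(1)$. Under constant step-sizes, $R(t)$ grows linearly.

The function $m_k-\Pi_{i(k)}(\mathbf p,\mathbf r)$ is Lipschitz on $\mathcal P^2$ and vanishes at $(\mathbf p^\star,\mathbf p^\star)$. By Lemma A.1, the regret in period $t$ is therefore $\mathcal O(\exp(-2\lambda R(t)))$. This tends to zero in the first case and is summable in the other two. □

## Appendix D. Proof of Theorem 2

Below, $C,C_1,c_1,c_2$ denote positive constants that depend only on the market and $\mathcal P$. The value of $C$ may change between lines.

**Step 1: projection is eventually inactive.** The step-sizes of Algorithm 2 satisfy $\eta^t\le\eta_k^t\le C\eta^t$. Choose $h_1<h^\star$ with $y_k+X_{i(k)}(h_1)<\overline p_k$ for all $k$. For small $\eta_0$, Step 1 of Appendix C and Lemma B.2 give $p_k^t<\overline p_k$ for all large $t$. So the upper projection is eventually inactive.

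For $k\in K_i$, the unprojected update is

$$m_k^{t+1}=m_k^t+\eta^t\omega_i^t(\Pi_i^t-m_k^t),\qquad \omega_i^t=\frac{\sum_{l\in K_i}\beta_ld_l^t}{\Pi_i^t}\in[\underline\omega,\overline\omega],\tag{D.1}$$

where $\underline\omega,\overline\omega>0$ are constants. Take $\eta_0\le\min\{1,1/\overline\omega\}$. The new price is then a convex combination of $p_k^t$ and $y_k+\Pi_i^t>\underline p_k$, so the lower projection is inactive too. From now on, $t$ is large enough for (D.1) and the step-size bound to hold.

**Step 2: reduction to one variable per firm.** Define

$$z_i^t=\max_{k\in K_i}m_k^t,\qquad \delta^t=\max_k\,(z_{i(k)}^t-m_k^t),\qquad g_i^t=\Pi_i^t-z_i^t.$$

The update (D.1) applies the same nondecreasing affine map to all products of a firm. With (B.1), this yields

$$z_i^{t+1}=z_i^t+\eta^t\omega_i^tg_i^t,\qquad \delta^{t+1}\le(1-\underline\omega\eta^t)\delta^t,\qquad \ell^{t+1}\le\alpha\ell^t+\overline\omega\eta^t(\|g^t\|+\delta^t).\tag{D.2}$$

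Each $z_i^t$ lies in the interval $Z_i=[\max_{k\in K_i}(\underline p_k-y_k),\ \max_{k\in K_i}(\overline p_k-y_k)]$, which contains $0$. On $Z_i$, the function $A_i(x)=\sum_{k\in K_i}(x+y_k)v_k(x)$ is positive. For $z\in\prod_iZ_i$, let

$$H(z)=1+\sum_iV_i(z_i),\qquad G_i(z)=\frac{A_i(z_i)}{H(z)}-z_i.$$

The ratio $A_i/H$ is firm $i$'s revenue when $p_k=r_k=y_k+z_{i(k)}$ for all $k$. Hence the zeros of $G$ correspond to the SNEs, and

$$\|g^t-G(z^t)\|\le C(\delta^t+\ell^t).\tag{D.3}$$

**Step 3: a Lyapunov function.** Set

$$\Phi(z)=\sum_i\int_0^{z_i}\frac{xV_i'(x)}{A_i(x)}\,dx-\log H(z),\qquad\text{so that}\qquad \frac{\partial\Phi}{\partial z_i}=\frac{-V_i'(z_i)}{A_i(z_i)}\,G_i(z).$$

The factor $-V_i'/A_i$ lies between two positive constants, and $\Phi$ has bounded second derivatives. Combine Taylor's formula, (D.3), and the inequality $2G_ig_i\ge g_i^2-(G_i-g_i)^2$. For small $\eta_0$, this gives

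$$\Phi(z^{t+1})-\Phi(z^t)\ge\eta^t\big[c_1\|g^t\|^2-C_1(\delta^t)^2-C_1(\ell^t)^2\big].$$

By convexity, $(\alpha\ell+x)^2\le\alpha\ell^2+x^2/(1-\alpha)$. Since $1-\alpha\ge\eta^t/\eta_0$, (D.2) implies

$$(\ell^{t+1})^2-(\ell^t)^2\le\eta^t\Big[-\frac{(\ell^t)^2}{\eta_0}+2\overline\omega^2\eta_0\big(\|g^t\|^2+(\delta^t)^2\big)\Big].$$

It also implies $(\delta^{t+1})^2-(\delta^t)^2\le-\underline\omega\eta^t(\delta^t)^2$. Define

$$\mathcal L^t=-\Phi(z^t)+(\ell^t)^2+\frac{C_1+1}{\underline\omega}(\delta^t)^2,\qquad E^t=\|g^t\|^2+(\delta^t)^2+(\ell^t)^2.$$

Adding the three inequalities, with $\eta_0$ small enough, gives

$$\mathcal L^{t+1}\le\mathcal L^t-c_2\eta^tE^t.\tag{D.4}$$

Since $\mathcal L^t$ is bounded, $\sum_t\eta^tE^t<\infty$.

**Step 4: convergence and regret.** It follows that $\eta^t\|g^t\|\to0$. By (D.2) and $\sum_t\eta^t=\infty$, the quantities $\delta^t$, $\ell^t$ and $\|z^{t+1}-z^t\|$ all tend to zero.

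By (D.3), $\|G(z^t)\|^2\le CE^t$. As $G$ is Lipschitz, the increments of $\|G(z^t)\|^2$ are at most $C\eta^tE^t$ in absolute value, so this sequence converges. Its limit is zero, because $\sum_t\eta^t\|G(z^t)\|^2<\infty$.

The zeros of $G$ are finitely many, and the increments of $z^t$ vanish. Hence $z^t$ converges to a single zero $z^\infty$. Prices and reference prices converge to the corresponding SNE, and $E^t\to0$.

By Lemma A.1, the regret in period $t$ is at most $CE^t$. This tends to zero, and it is summable when $\eta^t$ is constant.

**Step 5: linear rate.** Let $\eta^t\equiv\eta$, and suppose $F'(h)\ne0$ at $h=H(z^\infty)$. By (A.2), $G_i=z_i(\Psi_i(z_i)-H)/H$ near $z^\infty$.

Suppose $\nabla G(z^\infty)\zeta=0$, and put $\sigma=\sum_jV_j'(z_j^\infty)\zeta_j$. Then $\zeta_i=X_i'(h)\sigma$, so $\sigma=(F'(h)+1)\sigma$. This forces $\sigma=0$ and $\zeta=0$. Thus $\nabla G(z^\infty)$ is invertible. As $\nabla\Phi(z^\infty)=0$, for large $t$ we have

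$$|\Phi(z^t)-\Phi(z^\infty)|\le C\|z^t-z^\infty\|^2,\qquad \|z^t-z^\infty\|^2\le CE^t.$$

The sequence $S^t=\mathcal L^t+\Phi(z^\infty)$ decreases to zero and satisfies $S^t\le CE^t$. By (D.4), $S^{t+1}\le(1-c_2\eta/C)S^t$ and $c_2\eta E^t\le S^t$. So $E^t$ decays geometrically, and so does the distance to the SNE.

**Step 6: genericity.** Adding $\log\nu$ to every $a_k$ replaces $F(h)$ by $1+\nu(F(h/\nu)-1)$. This function has a multiple zero only if $1-1/\nu$ is a critical value of $F$. A nonconstant analytic function on an interval has countably many critical values.

The exceptional set of vectors $(a_k)$ is the projection of a closed set of pairs $((a_k),h)$, so it is measurable. It meets every line parallel to $(1,\dots,1)$ in a countable set. By Fubini's theorem, it is null. □

## Appendix E. Proof of Theorem 3

Let $f_j$ and $\Lambda_j$ be the density and distribution function of $\varepsilon_j$. Treat $u_0$ as a variable, so that

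$$d_i(\mathbf u)=\int f_i(x)\prod_{j\ne i}\Lambda_j(x+u_i-u_j)\,dx,$$

with $j$ ranging over $\{0,\dots,n\}$. This function is positive, twice continuously differentiable, and invariant under common shifts of $\mathbf u$. Let $\psi_i=\partial\log d_i/\partial u_i>0$. Then $D_i=1/p_i-\beta_i\psi_i$.

**Step 1: monotonicity.** For $j\ne i$,

$$\frac{\partial\log d_i}{\partial u_j}=-\mathbb E\Big[\frac{f_j}{\Lambda_j}(Y-u_j)\Big],$$

where $Y$ has density proportional to $f_i(x-u_i)\prod_{l\ne i}\Lambda_l(x-u_l)$.

Since $f_i$ is log-concave, raising $u_i$ increases $Y$ in the likelihood ratio order. The distribution function of a log-concave density is log-concave, so $f_j/\Lambda_j$ is nonincreasing. Therefore $\partial\psi_i/\partial u_j\ge0$. Shift invariance then gives $\partial\psi_i/\partial u_i\le0$, and

$$u_i-u_i'=\min_{0\le j\le n}(u_j-u_j')\quad\Longrightarrow\quad\psi_i(\mathbf u)\ge\psi_i(\mathbf u').\tag{E.1}$$

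Log-revenue is thus concave in the firm's own price, and the SNEs are the positive zeros of $\bar D$.

**Step 2: existence.** Consider the box $\{\epsilon\le b_jp_j\le\rho\text{ for all }j\}$. On the face $b_ip_i=\rho$, (E.1) gives

$$\bar D_i\le b_i/\rho-\beta_i\psi_i(0,a_1,\dots,a_n),$$

which is negative for large $\rho$. Fix such a $\rho$. Since $\psi_i$ is bounded on $\{0\le b_jp_j\le\rho\}$, we have $\bar D_i>0$ on the face $b_ip_i=\epsilon$ for small $\epsilon$. A continuous vector field with these signs on opposite faces has a zero $\mathbf p^\star$, by the Poincaré–Miranda theorem.

**Step 3: uniqueness and convergence.** Take a positive $\mathbf p\ne\mathbf p^\star$, and let $i$ maximize $b_i|p_i-p_i^\star|$. If $p_i>p_i^\star$, (E.1) gives $\bar D_i(\mathbf p)\le1/p_i-1/p_i^\star<0$. If $p_i<p_i^\star$, exchanging the two points in (E.1) gives $\bar D_i(\mathbf p)>0$.

So the SNE is unique, and the boxes $\{b_j|p_j-p_j^\star|\le\rho\text{ for all }j\}$ are inward for all $\rho>0$. This is condition (i) of Proposition B.1.

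For $j\ne i$, we have $J_{ij}=\beta_ib_j\,\partial\psi_i/\partial u_j\ge0$. With $\xi_j=1/b_j$, shift invariance yields

$$(J\xi)_i=-\frac{1}{b_i(p_i^\star)^2}-\beta_i\frac{\partial\psi_i}{\partial u_0}<0.$$

This is condition (ii), and Proposition B.1 completes the proof. □
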